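# Stability of the True Plant under Stochastic Model Predictive Control with Conditioned Parameter Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stochastic model predictive control (SMPC) is studied for linear systems with constant random matrices and additive Gaussian noise. The stability theorem of Paulson, Streif and Mesbah for this setting excludes constraints and assumes an inequality involving the unknown plant. That inequality cannot simply be deleted for their controller. It is removed here by conditioning the parameter distribution on the measured states. If the distribution has compact support, a periodic gain stabilizes that support, and uncertainty is propagated exactly, then almost every plant is mean-square bounded without excitation or identifiability. With exponentially weighted stage costs and a long enough constraint horizon, chance constraints that are strictly feasible at the start also hold in closed loop. A second, unconstrained controller adds vanishing probing, needs neither compactness nor a common gain, and admits any polynomial chaos order. For every stabilizable plant near which the distribution has polynomial mass, it keeps all moments bounded and converges to the optimal linear quadratic loop.

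## I. Introduction

Stochastic model predictive control uses the distribution of the uncertainty to trade performance against the risk of violating constraints. For constant uncertain parameters, generalized polynomial chaos (gPC) provides a finite-dimensional prediction model. That model describes an ensemble of plants, while the loop is closed around only one of them. A decrease in the ensemble cost therefore need not imply stability of the true plant.

This paper concerns that gap. Paulson, Streif and Mesbah [1] adapted the drift argument of [2] to gPC-based SMPC and proved that the expected optimal cost stays bounded for a fixed plant. Their theorem treats the unconstrained problem. It assumes, at every state, that restarting the prediction from the true successor state costs no more on average than continuing the ensemble prediction.

Later work falls into two groups. In predictive control, Arcari et al. [3] obtain chance constraints for every parameter in a polytope and a time-averaged state bound, given a common gain with a common quadratic Lyapunov function. Köhler [4] treats nonlinear plants with bounded disturbances, given open-loop stability or small uncertainty. The Bayesian scheme of Li et al. [5] uses a countable parameter set, derives stability from consistency of the estimator, and assumes recursive feasibility. The Bayesian guarantees of [6] concern individual plans. In adaptive control, pole placement yields convolution bounds on compact convex parameter sets [7], and mean-square boundedness is known for input-constrained plants that are not exponentially unstable [8]. For general stabilizable plants there are high-probability results [9] and almost-sure long-run results [10].

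Here the parameter distribution in the SMPC problem is conditioned on the measurements. Some change to the controller of [1] is needed, because it can fail for every horizon and chaos order even when a common quadratic Lyapunov function exists (Section II). Two controllers are formulated in Sections III and IV and analyzed in Section V. Neither result uses the inequality assumed in [1].

- **Theorem 1** assumes compact support, a common periodic stabilizing gain, and exact propagation. It bounds the expected cost uniformly in time for almost every plant, although the parameters may never be identified. It also covers chance constraints, under the conditions stated in the abstract.
- **Theorem 2** treats the unconstrained problem, with vanishing probing, for any distribution, horizon and chaos order. It gives all moments and asymptotic optimality for each stabilizable plant that satisfies a mass condition. Almost every plant satisfies that condition.

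To the best of our knowledge, neither statement is known for expected-cost SMPC.

Several tools are borrowed. Replanning with the conditional distribution is open-loop feedback control, whose prior-averaged cost comparison is classical [11]. Proving results for almost every plant through Bayesian martingales is due to Sternby [12] and Kumar [13]. Constraint levels are reset from the shifted plan as in [14]–[16]. Exponential weights come from [17], periodic simultaneous stabilization from [18], diminishing excitation from [19], and the small-ball and covering method from [20]. The main new step is the passage from a prior-averaged drift to a pathwise bound with an integrable random gain.

### Notation

$\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_M^2=x^\top Mx$. The pseudoinverse is $M^\dagger$, and $\mathcal I$ denotes an indicator. $\mathbf E$ and $\mathbf{Pr}$ average over parameters and noise, while $\mathbf E_\theta$ holds the plant fixed at $\theta$. The positive constants $C,c$ do not depend on time and may change between occurrences.

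## II. Problem Statement

Consider
$$x_{t+1}=Ax_t+Bu_t+w_t=\theta z_t+w_t,\tag{1}$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $z_t=(x_t,u_t)$, and $x_0$ is given. The constant matrix $\theta=[A\ \ B]$ has distribution $\mu$. The $w_t\sim\mathcal N(0,\Sigma)$ are independent of each other and of $\theta$. The covariance $\Sigma$ may be singular, so it absorbs the noise input matrix of [1]. States are measured exactly.

Fix weights $Q,R\succ0$ and a horizon $N\ge1$. A *plan* $\pi$ consists of affine laws $\pi_i(\phi)=g_i+L_i\phi$ for $0\le i<N$. Its predictions at time $t$ are
$$\phi_{i+1}=A\phi_i+B\pi_i(\phi_i)+w_{t+i},\qquad\phi_0=x_t.\tag{2}$$

At every time, the controller of [1, Problem 4] minimizes the expected quadratic cost of the Galerkin projection of (2) under the same distribution $\mu$. Its terminal weight solves the Lyapunov equation of the projected model under a gain $K$, with the stage weight multiplied by $1+\delta$. The next result shows that the inequality assumed in [1, Theorem 1] cannot be deleted.

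**Proposition 1 (Instability with a fixed distribution):** Let $n=m=1$ and $B=Q=R=\Sigma=1$. Let $A$ take values in $[0,3/2]$ with $\mathbf E[A^2]\le1/(64(1+\delta))$, and take $K=-3/4$. For every horizon and chaos order, the controller of [1, Problem 4] gives $\mathbf E_\theta|x_t|\to\infty$ for each plant with $A>5/4$, provided $|x_0|$ is large enough.

Proof: See Appendix A. ∎

In this example $|A+BK|\le3/4$ for all plants. Suitable beta distributions with support $[0,3/2]$ meet the hypothesis, so instability has positive probability.

## III. Conditioned Formulation

### A. Terminal cost

**Assumption 1:** The support $\Theta$ of $\mu$ is compact. There is a periodic sequence $K_t$, possibly constant, such that $x_{t+1}=(A+BK_t)x_t$ is asymptotically stable for every $\theta\in\Theta$.

No common Lyapunov function is required. By compactness, the transition matrices satisfy
$$\|\Psi_\theta(t,s)\|\le C\varrho^{t-s}\quad\text{on }\Theta$$
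for some $\varrho\in(0,1)$. Fix $\gamma\in[1,\varrho^{-2})$ and $\delta\ge0$. Let $P_t(\theta)$ be the periodic solution of
$$\gamma(A+BK_t)^\top P_{t+1}(A+BK_t)-P_t=-(1+\delta)(Q+K_t^\top RK_t).\tag{3}$$
Its series representation shows that it is continuous on $\Theta$, with $Q\preceq P_t(\theta)\preceq CI$. For a fixed plant and $\phi_0=x$, define
$$J_t(\theta,x,\pi)=\mathbf E_\theta\Big[\sum_{i=0}^{N-1}\gamma^i\big(\|\phi_i\|_Q^2+\|\pi_i(\phi_i)\|_R^2\big)+\gamma^N\|\phi_N\|^2_{P_{t+N}(\theta)}\Big].$$

A plan is *admissible* at time $t$ if $L_i-K_{t+i}\in\mathbb L$ for all $i<N$, where $\mathbb L$ is any fixed compact set containing $0$. Plans are continued by $\pi_i(\phi)=K_{t+i}\phi$ for $i\ge N$. The *shift* of a plan deletes its first law and is admissible at time $t+1$.

### B. Chance constraints

The requirements are $\mathbf{Pr}[x_t\in\mathcal X_l]\ge\beta_l$ for $l=1,\dots,n_{cc}$. As in [1], the probability covers both parameters and noise.

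Choose functions $h_l\ge0$ such that $\sqrt{h_l}$ is Lipschitz and $h_l\ge1$ outside $\mathcal X_l$. For a half-space $c^\top x\le d$, one choice is $(c^\top x-s)^2/(d-s)^2$ with $s<d$. Optimizing $s$ gives the mean–variance bound used in [1]. Clipped ramps can approximate the violation indicator more closely.

Fix a constraint horizon $H\ge N$, levels $\alpha_l$, and slacks $\sigma_l\ge0$ with
$$\alpha_l+(H-1)\sigma_l\le1-\beta_l.\tag{4}$$
Let $\mathcal F_t=\sigma(x_0,\dots,x_t)$ and $\mathbf E_t=\mathbf E[\,\cdot\,|\mathcal F_t]$. Let $\mu_t$ be the conditional distribution of $\theta$ given $\mathcal F_t$.

**Problem 1 (Conditioned SMPC with chance constraints):**
$$V_t=\min_{\pi\text{ admissible}}\int J_t(\theta',x_t,\pi)\,\mu_t(d\theta')$$
$$\text{s.t.}\quad\mathbf E_t[h_l(\phi_i)]\le r_{l,i,t},\qquad1\le i\le H,\quad1\le l\le n_{cc}.$$
Here $r_{l,i,0}=\alpha_l$. For $t\ge1$, $r_{l,i,t}$ equals $\sigma_l$ plus the value of $\mathbf E_t[h_l(\phi_i)]$ under the shift of the previous minimizer.

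The cost is continuous and coercive in $g$, and the constraints are closed. A feasible problem therefore has a minimizer $\pi^t$, and $u_t=\pi^t_0(x_t)$ is applied. Conditional distributions and minimizers are taken to be measurable functions of the history.

### C. Polynomial chaos representation

For fixed noise, $\phi_i$ is a polynomial of degree at most $i$ in the entries of $\theta$. Let $\Lambda(\theta)$ collect the basis polynomials of degree at most $H$. The Galerkin model of [1] in this basis reproduces (2) exactly for $i\le H$.

Conditioning leaves that model unchanged. The stage weights become $Q\otimes W_t$ and $R\otimes W_t$, where $W_t=\int\Lambda\Lambda^\top d\mu_t$. The terminal weight becomes $\int P_{t+N}\otimes\Lambda\Lambda^\top d\mu_t$. If $\mathbb L=\{0\}$ and the $h_l$ are convex, Problem 1 is a convex program in $Nm$ variables.

## IV. Formulation without a Common Gain

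In [1], a common terminal gain is taken to exist whenever every realization is stabilizable. This fails for $A=2$, $B=\pm1$, since $|2+K|$ and $|2-K|$ cannot both be less than one. The second formulation uses no common gain, and $\mu$ is now arbitrary.

For stabilizable $\theta$, let $P_\infty(\theta)$ be the stabilizing solution of the discrete algebraic Riccati equation with weights $Q,R$. Put $\kappa_t=\log(t+3)$ and
$$\Theta_t=\{\theta\text{ stabilizable}:\ \|\theta\|\le\kappa_t,\ \|P_\infty(\theta)\|\le\kappa_t\},$$
$$\tilde\mu_t(d\theta)\ \propto\ \mathcal I_{\Theta_t}(\theta)\exp\Big(-\tfrac12\sum_{s<t}\|x_{s+1}-\theta z_s\|^2\Big)\mu(d\theta).$$
This is a truncated posterior computed with unit noise covariance, whatever the actual $\Sigma$.

Fix any order $p\ge0$. Let $\mathcal P_t$ be the orthogonal projection in $L^2(\tilde\mu_t)$ onto polynomials of degree at most $p$. The analysis uses only that $\mathcal P_t$ is an orthogonal projection which fixes constants.

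**Problem 2 (Unconstrained SMPC with probing):**
$$\tilde V_t=\min_{\pi:\ \|L_i\|\le\kappa_t}\int\mathbf E_\theta\Big[\sum_{i=0}^{N-1}\big(\|\phi_i\|_Q^2+\|\pi_i(\phi_i)\|_R^2\big)+\|\phi_N\|^2_{P_\infty(\theta)}\Big]\tilde\mu_t(d\theta)$$
$$\text{s.t.}\quad\phi_{i+1}=\mathcal P_t[A\phi_i+B\pi_i(\phi_i)]+w_{t+i},\qquad\phi_0=x_t,$$
where the expectation is over future noise. With $\bar u_t$ the first optimal input, apply
$$u_t=\bar u_t+\kappa_t^{-1}(1+\|x_t\|)\eta_t.\tag{5}$$
The $\eta_t$ are i.i.d. uniform on $[-1,1]^m$ and independent of the plant and noise. If $\mu(\Theta_t)=0$, set $\bar u_t=0$ and $\tilde V_t=0$.

**Remark 1:** The probing term cannot be omitted from this scheme. Take $N=1$, $A=2$, and $B=\pm1$ with equal probabilities. Symmetry gives $\bar u_t=0$. Without probing the two plants keep equal weights forever, and the loop is unstable. This is the turn-off effect of cautious control [21].

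## V. Stability Analysis

### A. Preliminaries

Propositions 2 and 3 are stated under the following conditions.

**(S)** Assumption 1 holds, Problem 1 is feasible at $t=0$, and either $\gamma>1$ or $n_{cc}=0$.

Thus the unweighted cost $\gamma=1$ is allowed in the unconstrained setting of [1]. Write $\pi^{t+}$ for the shift of $\pi^t$, and define
$$f_t(\theta')=J_{t+1}(\theta',\theta'z_t,\pi^{t+}).$$
The constants in this subsection do not depend on $x_0$ or on the constraints.

**Proposition 2 (Averaged drift):** Problem 1 is feasible at all times. There are $\lambda_0\in(0,1)$ and $b\ge1$ such that
$$\|z_t\|^2+\sum_{i<N}\|g_i^t\|^2\le CV_t,\tag{6}$$
$$\int f_t\,d\mu_t\le\lambda_0V_t+b,\qquad\mathbf E_t[V_{t+1}]\le\lambda_0V_t+b.\tag{7}$$

Proof: See Appendix B. ∎

Inequality (7) bounds $\sup_t\int\mathbf E_\theta[V_t]\,d\mu$. This alone does not bound $\sup_t\mathbf E_\theta[V_t]$ for almost every $\theta$, because the plants with large cost could change with $t$. The next two results allow the supremum to be moved inside the integral.

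**Proposition 3 (Posterior residual):** For each $\varepsilon>0$ there is a random variable $\zeta\ge0$ with $\mathbf{Pr}[\zeta>r]\le C_\varepsilon e^{-r}$ such that, almost surely for all $t$,
$$\int\|x_{t+1}-\theta'z_t\|^2\mu_{t+1}(d\theta')\le C\big(\zeta+\|w_t\|^2+\varepsilon^2\|z_t\|^2\big).$$
The constant $C$ does not depend on $\varepsilon$.

Proof: See Appendix C. ∎

**Proposition 4 (Random products):** Let $D_t$, $t\ge1$, be martingale differences with $-1\le D_t\le\bar D$ and $\sum_t\mathbf E[D_t^2]\le\bar c$. For $r\in(0,1)$, put
$$\rho=\sup_{0\le s\le t}\ \prod_{j=s+1}^t r(1+D_j).$$
Then $\mathbf E[\rho^q]\le C$, where $q>1$ and $C$ depend only on $r,\bar D,\bar c$.

Proof: See Appendix D. ∎

### B. Stability without excitation

**Theorem 1:** Suppose (S) holds, and control (1) by Problem 1.

(a) The problem is recursively feasible. There are $\lambda\in(0,1)$, $q>1$, and a random variable $\Gamma$ with $\mathbf E[\Gamma^q]\le C$ such that, almost surely for all $t$,
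$$V_t\le\Gamma\Big(\lambda^t(1+V_0)+\sum_{s<t}\lambda^{t-1-s}(1+\|w_s\|^2)\Big).\tag{8}$$

(b) With $C$ independent of $x_0$,
$$\int\sup_{t\ge0}\mathbf E_\theta\big[V_t+\|x_t\|^2+\|u_t\|^2\big]\,\mu(d\theta)\le C(1+V_0).\tag{9}$$
In particular, the supremum is finite for $\mu$-almost every plant.

(c) Suppose some plan admissible at time $0$ satisfies $\sup_{i\ge1}\mathbf E[h_l(\phi_i)]<\alpha_l$ for each $l$. Then there is $H_0$ such that, for every $H\ge H_0$ and all slacks satisfying (4),
$$\mathbf{Pr}[x_t\in\mathcal X_l]\ge\beta_l\qquad\text{for all }t\ge1\text{ and all }l.$$

Proof: See Appendix E. ∎

**Corollary 1:** If $\Theta$ is finite and all its members are stabilizable, then Assumption 1 holds. Under the remaining conditions in (S), the supremum in (9) is finite for every $\theta\in\Theta$.

Proof: For each plant, choose a gain that makes $A+BK$ nilpotent on its reachable subspace. Apply these gains in turn, for $n$ steps each, and repeat. For any one plant, the transition matrix over a period vanishes on its reachable subspace, since every feedback preserves that subspace. On the quotient it acts as a power of $A$, which is stable by stabilizability. Finally, each plant has positive mass in (9). ∎

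### C. Stability under stabilizability alone

Call $\hat\theta$ *regular* if there are $c,d>0$ such that
$$\mu\{\theta:\|\theta-\hat\theta\|\le r\}\ge cr^d\qquad\text{for }0<r\le1.\tag{10}$$

For any $\mu$, almost every plant is regular. Indeed, within a unit cube of dimension $d_0=n(n+m)$, the dyadic cubes of side $2^{-j}$ and mass below $2^{-j(d_0+1)}$ have total mass at most $2^{-j}$. The Borel–Cantelli lemma then applies. If $\theta$ is a locally Lipschitz function of finitely many independent uniform, beta, gamma or Gaussian variables, every value of those variables in their support gives a regular plant.

**Theorem 2:** Let $\mu$, $N\ge1$, $p\ge0$ and $x_0$ be arbitrary. Control (1) by Problem 2 and (5), and let the true plant $\hat\theta$ be stabilizable and regular. Then, for every $q\ge1$,
$$\sup_{t\ge0}\mathbf E_{\hat\theta}\big[\tilde V_t^{\,q}+\|x_t\|^q+\|u_t\|^q\big]<\infty.\tag{11}$$
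Moreover, let $\hat K$ be the optimal linear quadratic gain of $\hat\theta$. Let $x_t^\circ$ be the state under $u=\hat Kx$, with the same initial state and noise. Then
$$\mathbf E_{\hat\theta}\big[\|x_t-x_t^\circ\|^q+\|u_t-\hat Kx_t^\circ\|^q\big]\to0.\tag{12}$$
In particular, the expected stage cost tends to $\operatorname{tr}(P_\infty(\hat\theta)\Sigma)$.

Proof: See Appendix F. ∎

**Remark 2:** Stabilizability is necessary when $\Sigma\succ0$. If $v$ is a left eigenvector for an uncontrollable eigenvalue of modulus at least one, then $\mathbf E_{\hat\theta}|v^*x_t|^2\ge t\,v^*\Sigma v$ under any controller.

## VI. Case Study: Van de Vusse Reactor

The hypotheses can be checked by hand for the reactor model of [1]:
$$A=\begin{pmatrix}\theta_1&0\\0.088&0.819\end{pmatrix},\qquad B=\begin{pmatrix}-0.005\\-0.002\end{pmatrix},\qquad\Sigma=10^{-4}I.$$
Here $\theta_1$ has a beta distribution on $[0.923,0.963]$. The second state $x^{(2)}$ should stay below $0.17$ with probability $0.95$. Take $x_0=(0.5,0.1)$ and any $Q,R\succ0$.

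Assumption 1 holds with $K_t=0$ and $\varrho=0.97$, so $\gamma=1.05$ is allowed. Let
$$h(x)=\big((x^{(2)}-0.1)_+/0.07\big)^2,$$
and consider the plan that applies $u_0=80$ and zero afterwards.

For $i\ge1$, the noise-free first state lies in $[0,0.0815]$. The noise-free second state starts at $-0.0341$ and stays below $0.088\cdot0.0815/0.181<0.04$. Given $\theta_1$, the noise contribution $e$ to the second state is centered Gaussian, with variance at most
$$10^{-4}\Big(\frac1{1-0.819^2}+\frac{(0.088/0.181)^2}{1-0.963^2}\Big)<6.3\cdot10^{-4}.$$
Since $(e-0.06)_+\le e^2/0.24$, it follows that $\mathbf E[h(\phi_i)]<0.005$ for all $i\ge1$.

All parts of Theorem 1 therefore apply with $\alpha=0.01$, which leaves a total slack of $0.04$. For the unconstrained problem, Theorem 2 applies to every $\theta_1\in[0.923,0.963]$.

## VII. Conclusions

Conditioning the parameter distribution removes the plant-dependent inequality from the stability theorem of [1]. With compact support, a common periodic gain and exact propagation, no excitation is needed and chance constraints can be included. With vanishing probing and no constraints, every regular stabilizable plant is stabilized at any chaos order.

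Both results use bounded prediction gains and exact posterior integrals, and the constants are not explicit. Theorem 1 permits an exceptional null set of plants. Its chance constraints average over the parameter, unlike the plant-by-plant constraints of [3].

## Appendix

### A. Proof of Proposition 1

Normalize the chaos basis, which does not change the controller. The Galerkin matrix $\mathbf A$ is symmetric with spectrum in $[0,3/2]$, so $\|\mathbf A+KI\|\le3/4$. Hence the terminal weight satisfies
$$P\preceq(1+\delta)\frac{25/16}{1-9/16}I\preceq4(1+\delta)I.$$

Consider the plan that applies zero first and $K$ afterwards. By the Lyapunov equation, its cost at state $x$ is at most
$$x^2+4(1+\delta)\mathbf E[A^2]x^2+C\le x^2+x^2/16+C.$$
The optimal cost is at least $x^2+u_0^2$, so $|u_0|\le|x|/4+C$. By Jensen's inequality,
$$\mathbf E_\theta|x_{t+1}|\ge(A-1/4)\mathbf E_\theta|x_t|-C.$$
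This diverges when $A>5/4$ and $|x_0|>C/(A-5/4)$. ∎

### B. Proof of Proposition 2

The shift $\pi^{t+}$ satisfies the constraints at time $t+1$ by the definition of $r_{l,i,t+1}$. The bound (6) follows from $Q,R\succ0$, boundedness of the gains, and $g_i=\pi_i(\phi_i)-L_i\phi_i$.

Let $\bar f_t(\theta')$ be the average of $J_{t+1}(\theta',\theta'z_t+w,\pi^{t+})$ over $w\sim\mathcal N(0,\Sigma)$. Convexity in the initial state gives $f_t\le\bar f_t$. Reindexing the stage costs and applying (3) gives
$$\gamma\bar f_t(\theta')\le J_t(\theta',x_t,\pi^t)-\|x_t\|_Q^2+\gamma^{N+1}\operatorname{tr}\big(P_{t+N+1}(\theta')\Sigma\big).$$
Therefore
$$\int\bar f_t\,d\mu_t\le\gamma^{-1}(V_t-\|x_t\|_Q^2)+C.$$

If $\gamma>1$, take $\lambda_0=1/\gamma$. If $\gamma=1$, there are no constraints, so the plan $L_i=K_{t+i}$, $g_i=0$ is feasible. It gives $V_t\le C(1+\|x_t\|^2)$, and hence $\|x_t\|_Q^2\ge cV_t-C$. In both cases $\int\bar f_t\,d\mu_t\le\lambda_0V_t+b$.

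Finally, optimality gives
$$V_{t+1}\le\mathbf E_{t+1}\big[J_{t+1}(\theta,x_{t+1},\pi^{t+})\big].\tag{13}$$
Since $w_t$ is independent of $(\theta,\mathcal F_t)$, the tower property yields $\mathbf E_t[V_{t+1}]\le\int\bar f_t\,d\mu_t$. ∎

### C. Proof of Proposition 3

Let $\Pi$ be the orthogonal projector onto $\ker\Sigma$. Let $\nu_t$ be the distribution of $\theta$ given $\mathcal G_t=\sigma(\mathcal F_t,\Pi x_{t+1})$. These $\sigma$-fields increase with $t$, and $\nu_t$ is concentrated on $\{\theta':\Pi(x_{t+1}-\theta'z_t)=0\}$.

Given $(\theta,\mathcal G_t)$, the remaining component of $x_{t+1}$ has a Gaussian density on the range of $\Sigma$. Put $E(\theta')=\frac12\|x_{t+1}-\theta'z_t\|^2_{\Sigma^\dagger}$. Bayes' formula reads
$$d\mu_{t+1}=e^{-E}d\nu_t\Big/\int e^{-E}d\nu_t.$$
By Jensen's inequality,
$$\int E\,d\mu_{t+1}\le\log\int e^E d\mu_{t+1}=-\log\int e^{-E}d\nu_t.\tag{14}$$

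Partition $\Theta$ into $C_\varepsilon$ Borel cells of diameter at most $\varepsilon$. Let $\mathcal C(\theta)$ be the cell containing the true plant, and define
$$\zeta=\sup_t\log\frac1{\nu_t(\mathcal C(\theta))}.$$
On $\mathcal C(\theta)$ one has $E\le\|\Sigma^\dagger\|(\|w_t\|^2+\varepsilon^2\|z_t\|^2)$. Restricting the last integral in (14) to this cell gives
$$\int E\,d\mu_{t+1}\le\zeta+\|\Sigma^\dagger\|(\|w_t\|^2+\varepsilon^2\|z_t\|^2).$$
Also, $\|x_{t+1}-\theta'z_t\|^2\le2\|\Sigma\|E(\theta')$ for $\mu_{t+1}$-almost every $\theta'$. This proves the residual bound.

For a fixed cell $\mathcal C$, let $\tau$ be the first time at which $\nu_t(\mathcal C)<e^{-r}$. Since $\{\tau=t\}\in\mathcal G_t$,
$$\mathbf{Pr}[\theta\in\mathcal C,\ \tau<\infty]=\sum_t\mathbf E\big[\nu_t(\mathcal C)\mathcal I_{\{\tau=t\}}\big]\le e^{-r}.$$
Summing over the cells gives the tail bound for $\zeta$. ∎

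### D. Proof of Proposition 4

Put $Y_j=r(1+D_j)\ge0$. Choose $q>1$ so that $a=r^q(1+\bar D)^{q-1}<1$. Since $Y_j^q\le a(1+D_j)$, the conditional mean of $Y_j^q$ given the past is at most $a$.

Deleting initial factors that are at most one does not decrease a product. Hence
$$\rho^q\le1+\sum_{s\ge1}\mathcal I_{\{Y_s>1\}}\sum_{t\ge s}\prod_{j=s}^tY_j^q.$$
Successive conditioning and Chebyshev's inequality give
$$\mathbf E[\rho^q]\le1+\frac{(1+\bar D)^q}{1-a}\sum_s\mathbf{Pr}[D_s>r^{-1}-1]\le1+\frac{(1+\bar D)^q\,\bar c}{(1-a)(r^{-1}-1)^2}.\qquad∎$$

### E. Proof of Theorem 1

*Part (a).* Put $U_t=V_t+b/\lambda_0\ge1$, so that $\int f_t\,d\mu_t\le\lambda_0U_t$.

Let the vector $\chi(\theta)$ list the monomials of degree at most $2N+2$ in the entries of $\theta$, together with their products with the entries of each $P_j(\theta)$. This vector is finite by periodicity, and it is bounded on $\Theta$.

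Expanding (2) gives $f_t(\theta')=a_t^\top\chi(\theta')$ with an $\mathcal F_t$-measurable vector $a_t$. The entries of $a_t$ are polynomials of degree at most two in $(z_t,g^t)$, with coefficients that are polynomials in the bounded gains. By (6), $\|a_t\|\le CU_t$.

The process $M_t=\int\chi\,d\mu_t$ is a bounded martingale, so $\sum_t\mathbf E\|M_{t+1}-M_t\|^2\le C$. Define
$$D_{t+1}=\frac{a_t^\top(M_{t+1}-M_t)}{\lambda_0U_t}.$$
These are uniformly bounded martingale differences with $\sum_t\mathbf E[D_t^2]\le C$. Moreover,
$$0\le\int f_t\,d\mu_{t+1}\le\lambda_0U_t(1+D_{t+1}),\tag{15}$$
so $D_{t+1}\ge-1$.

The function $\sqrt{J_{t+1}(\theta',x,\pi)}$ is an $L^2$ norm of an affine function of $x$ with uniformly bounded linear part. It is therefore Lipschitz in $x$, uniformly in $t$, $\theta'\in\Theta$ and admissible $\pi$. Fix $\lambda_1\in(\lambda_0,1)$. Young's inequality gives
$$J_{t+1}(\theta',x_{t+1},\pi^{t+})\le\frac{\lambda_1}{\lambda_0}f_t(\theta')+C\|x_{t+1}-\theta'z_t\|^2.$$
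Integrate against $\mu_{t+1}$, and use (13), (15), Proposition 3 and (6). This yields
$$U_{t+1}\le\big(\lambda_1(1+D_{t+1})+C_1\varepsilon^2\big)U_t+C(1+\zeta+\|w_t\|^2),$$
where $C_1$ does not depend on $\varepsilon$.

Choose $\varepsilon$ so that $\lambda^2:=\lambda_1+C_1\varepsilon^2<1$, and put $D_t'=\lambda_1D_t/\lambda^2\ge-1$. The coefficient of $U_t$ is then $\lambda\cdot\lambda(1+D'_{t+1})$. Apply Proposition 4 to $D'_t$ with $r=\lambda$, and iterate the recursion:
$$U_t\le\rho\Big(\lambda^tU_0+C\sum_{s<t}\lambda^{t-1-s}(1+\zeta+\|w_s\|^2)\Big).$$
This gives (8) with $\Gamma=C\rho(1+\zeta)$. The variable $\rho$ has a moment of order greater than one, and $\zeta$ has all moments. By Hölder's inequality, $\mathbf E[\Gamma^q]\le C$ for some $q>1$.

*Part (b).* By Fubini's theorem, for $\mu$-almost every $\theta$, (8) holds almost surely with the plant fixed at $\theta$. Fixing the plant does not change the noise distribution. The Hölder and Minkowski inequalities therefore give
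$$\sup_t\mathbf E_\theta[V_t]\le C(1+V_0)\big(\mathbf E_\theta[\Gamma^q]\big)^{1/q}.$$
Integration over $\mu$, Jensen's inequality and (6) prove (9).

*Part (c).* Let $\xi_k$ be the trajectory of the strictly feasible plan. Let $\phi_{i|t}$ be the prediction (2) of $\pi^t$. Drive both by the actual $\theta$ and the actual noise.

The cost of the strictly feasible plan bounds $V_0$. By (7) and $P_t\succeq Q$,
$$\sup_t\mathbf E\|\phi_{N|t}\|^2\le C\sup_t\mathbf E[V_t]\le C',$$
where $C'$ may depend on that plan and on $x_0$, but not on $H$ or the slacks. The second moments of $\xi_k$ are also bounded. From time $t+N$ onward, both trajectories use the periodic gain, so
$$\phi_{H|t}-\xi_{t+H}=\Psi_\theta(t+H,t+N)(\phi_{N|t}-\xi_{t+N}).$$
Because $\sqrt{h_l}$ is Lipschitz, after enlarging $C'$,
$$\big(\mathbf E[h_l(\phi_{H|t})]\big)^{1/2}\le\sup_{k\ge1}\big(\mathbf E[h_l(\xi_k)]\big)^{1/2}+C'\varrho^{H-N}.$$
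Thus there is $H_0$ such that $\mathbf E[h_l(\phi_{H|t})]\le\alpha_l$ for all $t$, $l$ and $H\ge H_0$.

At time $t\ge1$, the $i$th prediction of the shifted plan is exactly $\phi_{i+1|t-1}$. Taking expectations in the constraints gives
$$\mathbf E[h_l(\phi_{i|t})]\le\mathbf E[h_l(\phi_{i+1|t-1})]+\sigma_l,\qquad1\le i\le H.$$
Start from $x_k=\phi_{1|k-1}$ and apply this inequality $\min(k,H)-1$ times. The chain ends at $\phi_{k|0}$ if $k\le H$, and at $\phi_{H|k-H}$ otherwise. In either case the final expectation is at most $\alpha_l$. Hence
$$\mathbf{Pr}[x_k\notin\mathcal X_l]\le\mathbf E[h_l(x_k)]\le\alpha_l+(H-1)\sigma_l\le1-\beta_l.\qquad∎$$

### F. Proof of Theorem 2

In this appendix the plant is fixed at $\hat\theta=[\hat A\ \ \hat B]$, and all probabilities refer to that plant. Put $\hat P=P_\infty(\hat\theta)$ and $y_s=1+\|x_s\|$.

Fix a large time $t$. The symbol $\ell$ denotes a bound of the form $C(\log t)^c$, which may change between occurrences. Constants may depend on the problem data, $\hat\theta$, $x_0$ and $q$.

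Let $S\subseteq\mathbb R^n$ be an $\hat A$-invariant subspace containing the range of $\hat B$. Let $\Pi_S$ be the orthogonal projector onto $S\times\mathbb R^m$, and define
$$e_s(S)^2=\int\|(\theta-\hat\theta)\Pi_S\|_F^2\,\tilde\mu_s(d\theta),$$
$$\Delta_s(S)=\operatorname{dist}(x_s,S)+\big(\mathbf E\operatorname{dist}(w_0,S)^2\big)^{1/2}.$$

**Lemma 1:** For $s\le t$, one has $\tilde V_s\le\ell y_s^2$ and $\|u_s\|\le\ell y_s$. There is a constant $s_0$ such that, for $s_0\le s\le t$,
$$\|\bar u_s-\hat Kx_s\|^2\le E_s,\qquad\tilde V_s\le Cy_s^2+E_s,$$
where $E_s=\ell y_s\big(e_s(S)y_s+\Delta_s(S)\big)$.

Proof: The projection $\mathcal P_s$ is a contraction, so the zero plan costs at most $\ell y_s^2$. This gives the first two bounds. As in (6), it also gives $\|g_i\|\le\ell y_s$ for the optimal plan.

Next consider the terminal weight. Let $\theta\in\Theta_s$ have Riccati solution $P$ and optimal gain $K$. Since $K^\top RK\preceq P$, one has $\|K\|\le\ell$. For $\|\theta'-\theta\|\le1$,
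$$(A'+B'K)^\top P(A'+B'K)\preceq P-(1-\epsilon)(Q+K^\top RK),\qquad\epsilon=\ell\|\theta'-\theta\|.$$
If $\epsilon\le1/2$, then $\theta'$ is stabilizable and $P_\infty(\theta')\preceq P/(1-\epsilon)$. Exchanging the two plants shows that
$$\|P_\infty(\theta')-P_\infty(\theta)\|\le\ell\|\theta'-\theta\|\quad\text{if }\|\theta'-\theta\|\le1/\ell.\tag{16}$$
The same calculation at $\hat\theta$ shows that a fixed ball around $\hat\theta$ lies in $\Theta_s$ for $s\ge s_0$. Enlarge $s_0$ so that also $\|\hat K\|\le\kappa_{s_0}$.

Now take $\theta'=\theta-(\theta-\hat\theta)\Pi_S$. This matrix agrees with $\hat\theta$ on $S\times\mathbb R^m$. From initial states in $S$, the two plants therefore have the same noise-free trajectories and the same optimal infinite-horizon costs. With (16), this gives
$$|\xi^\top(P_\infty(\theta)-\hat P)\xi|\le\ell\|\xi\|\big(\|(\theta-\hat\theta)\Pi_S\|\,\|\xi\|+\operatorname{dist}(\xi,S)\big)\tag{17}$$
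for all $\xi\in\mathbb R^n$. If $\|\theta'-\theta\|>1/\ell$, then (17) follows directly from $\|P_\infty(\theta)\|\le\ell$.

Consider any plan with $\|L_i\|\le\kappa_s$ and $\|g_i\|\le\ell y_s$. Let $\hat\phi_i$ be its exact prediction for $\hat\theta$, and put $\hat z_i=(\hat\phi_i,\pi_i(\hat\phi_i))$. Let $\epsilon_i=\phi_i-\hat\phi_i$ be the error of the Galerkin prediction. Since $\mathcal P_s$ fixes constants,
$$\epsilon_{i+1}=\mathcal P_s\big[(A+BL_i)\epsilon_i+(\theta-\hat\theta)\hat z_i\big],\qquad\epsilon_0=0.$$

Take $L^2$ norms under the product of $\tilde\mu_s$ and the future noise distribution. The norm of $\hat z_i$ is at most $\ell y_s$. The norm of $\operatorname{dist}(\hat\phi_i,S)$ is at most $C\Delta_s$, because inputs do not act on $\mathbb R^n/S$. Since $\hat z_i$ does not depend on $\theta$, splitting it along $\Pi_S$ gives
$$\|\epsilon_i\|_{L^2}\le\ell(e_sy_s+\Delta_s),\qquad i\le N.$$
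By Cauchy–Schwarz and (17), the cost of the plan in Problem 2 differs by at most $E_s$ from its exact cost $\hat J(\pi)$ for $\hat\theta$.

Completion of squares gives
$$\hat J(\pi)=\|x_s\|^2_{\hat P}+N\operatorname{tr}(\hat P\Sigma)+\sum_{i<N}\mathbf E\|\pi_i(\hat\phi_i)-\hat K\hat\phi_i\|^2_{R+\hat B^\top\hat P\hat B}.$$
Comparing the minimizer of Problem 2 with the plan $L_i=\hat K$, $g_i=0$ proves the remaining two bounds. ∎

Put $G_s=I+\sum_{j<s}z_jz_j^\top$.

**Lemma 2:** There is a random variable $Z\ge0$ with $\mathbf{Pr}[Z>r]\le ne^{-r}$ such that, for $s_0\le s\le t$ and $a>0$,
$$G_s\succeq a\Pi_S\quad\Longrightarrow\quad e_s(S)^2\le C(\kappa_t^2+\log\det G_s+Z)/a.$$

Proof: The following result is used [22, Theorem 1]. Suppose the vectors $z_j$ are predictable, and the scalars $\epsilon_j$ are adapted and conditionally $\sigma$-sub-Gaussian. Then, with probability at least $1-e^{-r}$,
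$$\Big\|\sum_{j<s}\epsilon_jz_j\Big\|^2_{G_s^{-1}}\le\sigma^2(\log\det G_s+2r)\quad\text{for all }s.$$
Applying it to each coordinate of $w_j$ gives a variable $Z$ as stated, with
$$T_s^2:=\Big\|\sum_{j<s}w_jz_j^\top G_s^{-1/2}\Big\|_F^2\le C(\log\det G_s+Z)\quad\text{for all }s.$$

Write $D=\theta-\hat\theta$ and $|D|=\|DG_s^{1/2}\|_F$. The measure $\tilde\mu_s$ is proportional to $\mathcal I_{\Theta_s}e^{\mathcal L}\mu$, where
$$\mathcal L=\sum_{j<s}w_j^\top Dz_j-\tfrac12|D|^2+\tfrac12\|D\|_F^2.$$
The sum has modulus at most $T_s|D|$. On $\Theta_s$ it follows that
$$\mathcal L\le T_s^2-\tfrac14|D|^2+C\kappa_t^2.$$

For small $c$, the ball $\|D\|\le c\|G_s\|^{-1/2}$ lies in $\Theta_s$, and $\mathcal L\ge-T_s^2-C$ on it. By (10), its mass is at least a constant times $(\det G_s)^{-d/2}$. Jensen's inequality now yields
$$\tfrac14\int|D|^2d\tilde\mu_s\le\log\int e^{|D|^2/4}d\tilde\mu_s\le2T_s^2+C\kappa_t^2+\tfrac d2\log\det G_s.$$
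Finally, $G_s\succeq a\Pi_S$ implies $a\|D\Pi_S\|_F^2\le|D|^2$. ∎

Let $\mathcal H_s=\sigma(w_j,\eta_j:j<s)$. For $v=(v_x,v_u)\in\mathbb R^{n+m}$, define
$$b_0=v_u,\qquad b_i=\hat B^\top(\hat A^\top)^{i-1}v_x\ \ (1\le i\le n),\qquad b(v)=\max_{0\le i\le n}\|b_i\|.$$
For $0\le j\le n$,
$$v^\top z_{s+j}=v_x^\top\hat A^jx_s+\sum_{i=0}^jb_i^\top u_{s+j-i}+\sum_{i=1}^jv_x^\top\hat A^{i-1}w_{s+j-i}.\tag{18}$$

**Lemma 3:** Let $b(v)>0$, $s+n\le t$, $\omega\ge1$ and $0<\vartheta<1$. Given $\mathcal H_s$, the probability that both
$$\max_{0\le j\le n}|v^\top z_{s+j}|\le\vartheta^{n+1}b(v)y_s\quad\text{and}\quad\max_{0\le j<n}\|w_{s+j}\|\le\omega$$
hold is at most $\ell\omega\vartheta$. Here $\ell$ does not depend on $v,\omega,\vartheta$.

Proof: Let $j$ be the smallest index with $\|b_j\|\ge\vartheta^{n-j}b(v)$. Then $\|b_i\|\le\vartheta\|b_j\|$ for $i<j$, and $\vartheta^{n+1}b(v)\le\vartheta\|b_j\|$.

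On the stated event, Lemma 1 gives $\|u_{s+i}\|\le\ell\omega y_s$ for $i\le n$. The input terms with $i<j$ in (18) therefore total at most $\ell\omega\vartheta\|b_j\|y_s$ in modulus. Among the other terms, only $\kappa_s^{-1}y_sb_j^\top\eta_s$ depends on $\eta_s$.

Thus $b_j^\top\eta_s/\|b_j\|$ lies in an interval of length $\ell\omega\vartheta$ whose center is determined by $\mathcal H_s$ and the process noise. This variable is independent of both, and its density is at most $\sqrt m/2$. ∎

*Preparations.* Let $S_0$ and $S_1$ be the reachable subspaces of $(\hat A,\hat B)$ and $(\hat A,[\hat B\ \ \Sigma^{1/2}])$, respectively. Write $\Pi_0,\Pi_1$ for the corresponding projectors. Put
$$k(v)^2=\sum_{i<n}v_x^\top\hat A^i\Sigma(\hat A^\top)^iv_x.$$
The seminorms $b$ and $b+k$ have the same kernels as $\Pi_0$ and $\Pi_1$. Hence, for some $c_0>0$,
$$b(v)\ge c_0\|\Pi_0v\|,\qquad b(v)+k(v)\ge c_0\|\Pi_1v\|.\tag{19}$$

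By stabilizability, $\hat A$ is stable on $\mathbb R^n/S_0$, and therefore on $\mathbb R^n/S_1$. Thus, for some $\lambda<1$,
$$\Delta_s(S_0)\le C\big(1+\max_{j<s}\|w_j\|\big),\qquad\Delta_s(S_1)\le C\lambda^s.\tag{20}$$

A Lyapunov norm for $\hat A+\hat B\hat K$ gives $\epsilon_0>0$ with the following property, after increasing $\lambda<1$ if needed. If $\|u_s-\hat Kx_s\|\le\epsilon_0\|x_s\|+a$ for $s_1\le s<s_2$, then
$$\|x_{s_2}\|\le C\lambda^{s_2-s_1}\|x_{s_1}\|+C\sum_{s=s_1}^{s_2-1}\lambda^{s_2-1-s}(a+\|w_s\|).\tag{21}$$

Set $X=\exp(t^{2/3})$. For $j=0,1$, choose an $X^{-4}$-net $\mathcal N_j$ within the set $\{v:\|\Pi_jv\|=1,\ \|v\|\le X^{1/2}\}$, with at most $\exp(Ct^{2/3})$ points. If $I\preceq G\preceq X^8I$ and $1\le a\le X$, then
$$v^\top Gv\ge4a\ \text{ on }\mathcal N_j\quad\Longrightarrow\quad G\succeq a\Pi_j.\tag{22}$$
Indeed, $\|G^{1/2}v\|\ge2\sqrt a-1\ge\sqrt a$ on the covered set, while $v^\top Gv\ge X$ for $\|v\|>X^{1/2}$.

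*Step 1: A preliminary state bound.* The claim is that, for large $t$,
$$\mathbf{Pr}\Big[\max_{s\le t}y_s>X^3\Big]\le\exp(-t^{5/4}).\tag{23}$$

The event $\mathcal E=\{Z\le t^2,\ \max_{s\le t}\|w_s\|\le t\}$ fails with probability at most $e^{-ct^2}$. On $\mathcal E$, Lemma 1 gives $y_{s+1}\le t^2y_s$ for $s\le t$, and so $\log\det G_t\le Ct\log t$.

Let $\tau$ be the first time with $y_\tau>X^2$, and put
$$M=\Big\lfloor\frac{t^{2/3}}{2(n+1)\log t}\Big\rfloor.$$
On $\mathcal E\cap\{\tau\le t\}$, the growth bound shows that $\tau>M(n+1)$, and that $y_s\ge X$ during the $M(n+1)$ steps before $\tau$.

Let $\tau_1$ be the first time with $y_s\ge X$. Let $\tau_{i+1}$ be the first such time at or after $\tau_i+n+1$. These are stopping times, and $\tau_M+n<\tau$ on $\mathcal E\cap\{\tau\le t\}$.

Fix $v\in\mathcal N_0$. Apply Lemma 3 successively at the times $\tau_i$, on $\{\tau_i+n\le t\}$, with $\omega=t$ and $\vartheta=X^{-1/(4n+4)}$. By (19), the threshold in that lemma is at least $c_0X^{3/4}\ge2X^{1/2}$. Therefore
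$$\mathbf{Pr}\big[\mathcal E,\ \tau\le t,\ v^\top G_\tau v<4X\big]\le(\ell t\vartheta)^M\le\exp(-ct^{4/3}/\log t).$$
Take a union bound over $\mathcal N_0$ and use (22). Outside an event of probability $\exp(-ct^{4/3}/\log t)$, the event $\mathcal E\cap\{\tau\le t\}$ then implies $G_\tau\succeq X\Pi_0$.

In that case, for $\tau\le s\le t$, Lemma 2 gives $e_s(S_0)^2\le Ct^2/X$, and (20) gives $\Delta_s(S_0)\le Ct$. Use Lemma 1, the inequality $\ell ty_s\le y_s^2/t+\ell^2t^3$, and $\kappa_s\ge\kappa_M\to\infty$. For large $t$ these give
$$\|u_s-\hat Kx_s\|\le\epsilon_0\|x_s\|+t^2.$$
Since $y_\tau\le t^2X^2$, (21) yields $y_s\le Ct^2X^2\le X^3$ up to time $t$. This proves (23).

*Step 2: Excitation in all reachable directions.* Fix $v\in\mathcal N_1$ and $s\le t-n$. The claim is
$$\mathbf{Pr}\Big[\max_{0\le j\le n}|v^\top z_{s+j}|\ge1/\ell\ \Big|\ \mathcal H_s\Big]\ge\tfrac12.\tag{24}$$

Choose a constant $\omega\ge1$ such that $\max_{j<n}\|w_{s+j}\|\le\omega$ has probability at least $3/4$. On this event, the input sum in (18) has modulus at most $\ell_1b(v)y_s$, for a fixed bound $\ell_1\ge1$ of the form $C(\log t)^c$. There are two $\mathcal H_s$-measurable cases.

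- If $\ell_1b(v)y_s\ge c_0/20$, apply Lemma 3 with $\vartheta$ chosen so that its probability bound equals $1/4$. This gives (24).
- Otherwise $b(v)<c_0/20$, so $k(v)\ge c_0/2$ by (19). For $j=n$, the terms of (18) other than the input sum are conditionally Gaussian with standard deviation $k(v)$. Their sum exceeds $c_0/10$ in modulus with probability at least $3/4$. Hence $|v^\top z_{s+n}|\ge c_0/20$ with probability at least $1/2$.

Put $t'=\lfloor t/2\rfloor$. Apply (24) to disjoint blocks of length $n+1$ in $[0,t')$. Azuma's inequality gives $v^\top G_{t'}v\ge t/\ell$, except with probability $e^{-ct}$. A union bound over $\mathcal N_1$, together with (22) and (23), shows that the event
$$\mathcal A_t=\Big\{\max_{s\le t}y_s\le X^3,\ \ Z\le t^{3/4},\ \ G_{t'}\succeq(t/\ell)\Pi_1\Big\}$$
fails with probability at most $C\exp(-t^{3/4})$.

*Step 3: Moments and convergence.* On $\mathcal A_t$, one has $\log\det G_t\le Ct^{2/3}$. Lemma 2 then gives $e_s(S_1)^2\le\ell t^{-1/4}$ for $t'\le s\le t$. By (20), Lemma 1 and (5),
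$$\|u_s-\hat Kx_s\|\le\frac{Cy_s}{\log t},\qquad\tilde V_s\le Cy_s^2,\qquad t'\le s\le t.\tag{25}$$
Consequently, (21) gives
$$y_t\mathcal I_{\mathcal A_t}\le C\lambda^{t/2}X^3+C\sum_{s<t}\lambda^{t-1-s}(1+\|w_s\|).$$
The right side is bounded in every $L^q$, uniformly in $t$.

For the complement, the recursion $y_{s+1}\le\ell y_s+\|w_s\|$ gives $\mathbf E[y_t^{2q}]\le\ell^t$. Split according to whether $y_t\le X^3$, and use Cauchy–Schwarz with (23). This gives
$$\mathbf E\big[(\ell y_t)^q\mathcal I_{\mathcal A_t^c}\big]\le\ell X^{3q}e^{-t^{3/4}}+\ell^te^{-t^{5/4}/2}\to0.\tag{26}$$
Since $q$ is arbitrary, (25), (26) and the first two bounds of Lemma 1 prove (11) for large $t$. The same growth recursion makes the moments finite at the finitely many earlier times.

Finally, with $\hat A_K=\hat A+\hat B\hat K$,
$$x_t-x_t^\circ=\hat A_K^{\,t-t'}(x_{t'}-x_{t'}^\circ)+\sum_{s=t'}^{t-1}\hat A_K^{\,t-1-s}(u_s-\hat Kx_s).$$
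By (11) and (25), its $L^q$ norm on $\mathcal A_t$ is $O(1/\log t)$. On $\mathcal A_t^c$ the norm tends to zero, by (26) and the bounded moments of $x_t^\circ$. The same two estimates give $u_t-\hat Kx_t\to0$ in $L^q$. This proves (12), and the case $q=2$ gives the limit of the stage cost. ∎
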